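\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\cX{\mathcal X}
\def\cN{\mathcal N}
\def\cO{\mathcal O}
\def\cE{\mathcal E}
\def\HK{\mathcal H_K}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\bE{\mathbf E}
\def\bK{\mathbf K}

\begin{document}

\title{\bf The Exact Limit on the Number of Local Machines for Distributed Regression with Bias Corrected Regularization Kernel Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed regression, $N$ observations are shared among $m$ machines and the local estimators are averaged. Guo, Shi and Wu proved that the bias corrected regularization kernel network keeps the minimax rate $N^{-2r/(2r+\beta)}$ for $\frac12\le r\le2$ if $m\le N^{\min\{2,\,2r-1\}/(2r+\beta)}$, where $r$ and $\beta$ are the regularity and capacity exponents. We determine the true limit. For all $0<r\le 2$ and $0<\beta\le1$, their assumptions guarantee the minimax rate if and only if the regularization parameter is of order $N^{-1/(2r+\beta)}$ and $m=\cO(N^\theta)$, where
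\[
\theta=\frac{\min\left\{2r+\beta-1,\ \ 2r-1+\beta(2-r),\ \ r+\frac{1+\beta}2\right\}}{2r+\beta}.
\]
This follows from matching upper and lower error bounds with no logarithmic factors. The same limit holds for bias corrections of any order and for kernel gradient flow, over their whole range of regularity. When $r>1$, a jackknife step on each machine goes beyond it.
\end{abstract}

\section{Introduction}

Kernel methods become expensive on large samples. A simple remedy is to cut the sample into $m$ blocks, run a base algorithm on each block and average the outputs \cite{ZDW15,LGZ17}. The saving grows with $m$, so the central theoretical question is how large $m$ can be before accuracy is lost.

Averaging reduces only the variance, and the answer therefore depends on the bias of the base algorithm. This led Wu \cite{Wu17} to modify the regularization kernel network (RKN), or kernel ridge regression, by subtracting an estimate of its bias. Guo, Shi and Wu \cite{GSW17} analyzed the resulting bias corrected regularization kernel network (BCRKN). Under a regularity condition of order $r\in[\frac12,2]$ and a capacity condition of order $\beta\in(0,1]$, they showed that distributed BCRKN on $N$ observations attains the minimax rate when
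\begin{equation}\label{eq:old}
m\le N^{\frac{\min\{2,\,2r-1\}}{2r+\beta}}.
\end{equation}
They pointed out that \eqref{eq:old} need not be the true limit. Blanchard and M\"ucke \cite[Section 5]{BM16} raised two related questions for general spectral algorithms: how many machines are allowed when the target is very smooth, and whether any such restriction is necessary. Lin and Cevher \cite{LC20} later allowed every exponent below $(2r+\beta-1)/(2r+\beta)$ when $r\le1$. But bias correction improves the rate of RKN only when $r>1$. In that range we know of no improvement of \eqref{eq:old} for BCRKN, apart from a partial one for $\beta=1$ in \cite{SW21}.

The purpose of this paper is to find the exact limit. A local estimator built from $n$ observations has a bias due to regularization, which BCRKN reduces. It has a second bias because it is a nonlinear function of the empirical integral operator. The usual analysis bounds this second bias through Jensen's inequality, by a fluctuation of order $n^{-1/2}$. We show that it is of order $n^{-1}$ and find its exact worst case dependence on the regularization parameter. As a result the exponent in \eqref{eq:old} is strictly increased for every $r$ and $\beta$, and the new condition is necessary as well as sufficient. For instance, at $r=2$ and $\beta=1$ the limit is $N^{3/5}$, whereas $N^{2/5}$ was known.

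Section \ref{sec:results} describes the algorithms and states the results, the main one being Theorem \ref{thm:main}. Section \ref{sec:discuss} compares them with the literature. Sections \ref{sec:pre}--\ref{sec:lower} contain the proofs.

\section{Main results}\label{sec:results}

Let $K$ be a Mercer kernel on a compact metric space $\cX$ with $K(x,x)\le\kappa^2$. Let $\HK$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Observations $(x_i,y_i)$ are drawn independently from a distribution $\rho$ on $\cX\times\RR$, with marginal $\rho_\cX$ and regression function $f^*(x)=\bE[y\mid x]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_\cX}$. The integral operator $f\mapsto\bE[f(x)K_x]$ is denoted by $L$ on $L^2_{\rho_\cX}$ and by $L_K$ on $\HK$. Recall that $\|f\|_\rho=\|L_K^{1/2}f\|_K$ for $f\in\HK$ and that $\|L^{1/2}u\|_K\le\|u\|_\rho$ for $u\in L^2_{\rho_\cX}$.

We work under the assumptions of \cite{GSW17}. For some $r>0$ and $0<\beta\le1$,
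\begin{gather}
|y|\le M\quad\text{almost surely},\label{eq:bounded}\\
f^*=L^ru^*\quad\text{with }\|u^*\|_\rho\le R,\label{eq:source}\\
\cN(t):={\rm Tr}\big((L_K+t)^{-1}L_K\big)\le C_0t^{-\beta}\quad\text{for all }t>0.\label{eq:capacity}
\end{gather}
A triple $(\cX,K,\rho)$ satisfying \eqref{eq:bounded}--\eqref{eq:capacity} will be called a \emph{problem}. Three exponents are used throughout:
\begin{equation}\label{eq:exponents}
s=2r+\beta,\qquad
\gamma=\begin{cases}1,&0<r\le1,\\ 1+\beta(r-1),&1\le r\le\frac32,\\ r+\frac{\beta-1}2,&r\ge\frac32,\end{cases}
\qquad \theta=1-\frac\gamma s .
\end{equation}
The number $\gamma$ is always the largest of its three expressions, so $\theta$ agrees with the formula in the abstract.

The minimax rate for $N$ observations is $N^{-2r/s}$; see \cite{CD07} for the classical range of $r$. Over the class of all problems, the minimax lower bound for any $r>0$ is a standard application of Assouad's lemma to $d\asymp N^{\beta/s}$ equally likely points, with $K$ diagonal, $K(x,x)\asymp d^{1-1/\beta}$ and $|f^*|\asymp d^{-r/\beta}$.

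For a data set $D$ of size $n$, put $L_{K,D}=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. A function $g:[0,\infty)\to\RR$ and a parameter $\lambda>0$ define the estimator
\[
f^g_{D,\lambda}=\frac1\lambda\, g\Big(\frac{L_{K,D}}\lambda\Big)\,\frac1n\sum_{i=1}^ny_iK_{x_i}.
\]
The choice $g(\tau)=(1+\tau)^{-1}$ gives RKN, denoted by $f_{D,\lambda}$. The choice $g(\tau)=(2+\tau)(1+\tau)^{-2}$ gives BCRKN,
\[
f^\sharp_{D,\lambda}=f_{D,\lambda}+\lambda(L_{K,D}+\lambda)^{-1}f_{D,\lambda}.
\]

Our proofs treat BCRKN as a mixture of RKN estimators with complex parameters, and they apply to any such mixture. Let $\Sigma=\{\zeta\in\CC:|\zeta|\ge\frac12,\ |\arg\zeta|\le\frac{2\pi}3\}$. We call $g$ a \emph{sectorial filter} if $g(0)\ne0$ and there is a complex measure $\mu$ on $\Sigma$ with
\begin{equation}\label{eq:filter}
g(\tau)=\int\frac{d\mu(\zeta)}{\tau+\zeta},\qquad \mu(\Sigma)=1,\qquad\int|\zeta|^p\,d|\mu|(\zeta)<\infty\quad\text{for all }p.
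\end{equation}
The first two conditions together say that the residual $\omega(\tau)=1-\tau g(\tau)$ equals $\int\zeta(\tau+\zeta)^{-1}d\mu(\zeta)$. In particular $\omega$ is bounded. We say that $g$ has \emph{qualification} $r$ if $\sup_{\tau\ge0}\tau^r|\omega(\tau)|<\infty$. Cauchy's formula provides the following examples.
\begin{itemize}
\item RKN with $k-1$ bias corrections has $\omega(\tau)=(1+\tau)^{-k}$ and every qualification $r\le k$. Take $d\mu=(-1)^{k-1}\frac{d\zeta}{2\pi i\,\zeta(\zeta-1)^k}$ on the circle $|\zeta-1|=\frac12$. BCRKN is the case $k=2$.
\item Gradient flow has $\omega(\tau)=e^{-\tau}$ and every qualification. Take $d\mu=\frac{e^\zeta d\zeta}{2\pi i\,\zeta}$ on the boundary of $\Sigma$, oriented upward.
\end{itemize}
\emph{In all statements below, $g$ is a sectorial filter with qualification $r$ and $0<\lambda\le1$. Thus they apply to BCRKN for every $0<r\le2$.} The number $c_0>0$ is arbitrary but fixed. The positive constants $C$ and $c$ depend only on $g,r,\beta,\kappa,M,R,C_0$ and $c_0$.

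\subsection{Error bounds for a single data set}

The second inequality in the next theorem is the source of our improvement.

\begin{theorem}\label{thm:single}
Assume \eqref{eq:bounded}--\eqref{eq:capacity}. If $|D|=n$ and $n\lambda\ge c_0$, then
\begin{align}
\bE\|f^g_{D,\lambda}-f^*\|_\rho^2&\le C\Big(\lambda^{2r}+\frac{\lambda^{-\beta}}n\Big),\label{eq:mse}\\
\|\bE f^g_{D,\lambda}-f^*\|_\rho^2&\le C\Big(\lambda^{2r}+\frac{\lambda^{2r-2\gamma}}{n^2}\Big).\label{eq:bias}
\end{align}
If $r\ge\frac12$, both bounds remain true with $\lambda\|\cdot\|_K^2$ in place of $\|\cdot\|_\rho^2$.
\end{theorem}

\begin{corollary}\label{cor:single}
Let $|D|=n$.
\begin{enumerate}
\item[(i)] If $2r+\beta\ge1$ and $\lambda=n^{-1/s}$, then $\bE\|f^g_{D,\lambda}-f^*\|_\rho^2=\cO(n^{-2r/s})$ for every problem.
\item[(ii)] If $2r+\beta<1$, then for every sequence $\lambda=\lambda_n$ there is a problem for which this rate fails.
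\end{enumerate}
\end{corollary}

For $r<\frac12$, the minimax rate was reached in \cite{GSW17} with the help of unlabeled data, provided $r+\beta\ge\frac12$. For the expected error, neither is needed if the estimator is truncated. Let $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

\begin{theorem}\label{thm:trunc}
Assume \eqref{eq:bounded}--\eqref{eq:capacity} with $0<r\le\frac12$, and let $|D|=n$. With no condition on $n\lambda$,
\[
\bE\|\pi_M(f^g_{D,\lambda})-f^*\|_\rho^2\le C\Big(\lambda^{2r}+\frac{\lambda^{-\beta}}n\Big).
\]
Hence $\lambda=n^{-1/s}$ gives the rate $\cO(n^{-2r/s})$ for every $0<\beta\le1$.
\end{theorem}

\subsection{Error bounds for distributed regression}

Now let a data set $D$ of size $N$ be split into disjoint blocks $D_1,\dots,D_m$, independently of the observed values. The distributed estimator is
\[
\overline f{}^{\,g}_{D,\lambda}=\sum_{j=1}^m\frac{|D_j|}Nf^g_{D_j,\lambda}.
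\]
The upper bound allows blocks of different sizes.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:bounded}--\eqref{eq:capacity}. If $|D_j|\lambda\ge c_0$ for all $j$, then
\[
\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_\rho^2\le C\Big(\lambda^{2r}+\frac{\lambda^{-\beta}}N+\frac{m^2}{N^2}\lambda^{2r-2\gamma}\Big).
\]
If $r\ge\frac12$, the same bound holds for $\lambda\,\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_K^2$.
\end{theorem}

In the remaining statements all blocks have size $n=N/m$. None of the three terms above can be reduced.

\begin{theorem}\label{thm:lower}
Let $\cE$ be the supremum of $\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_\rho^2$ over all problems with given positive constants $\kappa,M,R,C_0$. Then
\begin{align}
\cE&\ge c\Big(\lambda^{2r}+\frac{\lambda^{-\beta}}N+\frac{m^2}{N^2}\lambda^{2r-2\gamma}\Big)&&\text{if }n\lambda\ge c_0,\label{eq:low1}\\
\cE&\ge c\Big(\lambda^{2r}+\frac{\lambda^{-\beta}}N(n\lambda)^{\beta-1}+n^{-2r}\,\mathbf 1_{\{s\ge1\}}\Big)&&\text{if }n\lambda\le1.\label{eq:low2}
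\end{align}
\end{theorem}

These bounds lead to our main result. Its necessity part does not use a problem that changes with $N$: whenever (b) fails, one fixed kernel and one fixed distribution violate the rate.

\begin{theorem}\label{thm:main}
For any sequence of triples $(m,n,\lambda)$ with $N=mn\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $(\cX,K,\rho)$ satisfying \eqref{eq:bounded}--\eqref{eq:capacity} with some constants,
\[
\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_\rho^2=\cO\big(N^{-\frac{2r}{2r+\beta}}\big).
\]
\item[(b)] $\lambda\asymp N^{-\frac1{2r+\beta}}$ and $m=\cO(N^\theta)$.
\end{enumerate}
\end{theorem}

For $r>1$ the limit is set by a bias that further corrections of the BCRKN type leave in place, since $\theta$ does not depend on $g$. A jackknife reduces it. Suppose that $n$ is even, cut each $D_j$ into halves $D_j'$ and $D_j''$, and put
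\[
\widetilde f^{\,g}_{D,\lambda}=\frac1m\sum_{j=1}^m\Big(2f^g_{D_j,\lambda}-\tfrac12f^g_{D'_j,\lambda}-\tfrac12f^g_{D''_j,\lambda}\Big).
\]

\begin{theorem}\label{thm:jack}
Assume \eqref{eq:bounded}--\eqref{eq:capacity}. If $\lambda=N^{-1/s}$ and $m=\cO\big(N^{1-\frac{2\gamma+1}{3s}}\big)$, then $\bE\|\widetilde f^{\,g}_{D,\lambda}-f^*\|_\rho^2=\cO(N^{-2r/s})$.
\end{theorem}

This exponent exceeds $\theta$ for every $r>1$. At $r=2$ and $\beta=1$ it equals $\frac23$.

\section{Relations to existing work and discussions}\label{sec:discuss}

Optimal rates for distributed RKN were proved in \cite{ZDW15} under moment conditions on the eigenfunctions, and in \cite{LGZ17} without them. Spectral algorithms were treated in \cite{GLZ17,BM16}, with restrictions on $m$ no weaker than \eqref{eq:old}. The result of Lin and Cevher \cite{LC20} mentioned in the introduction covers BCRKN and assumes $2r+\beta>1$; they note that their bounds saturate for $r>1$. The table lists the numbers $a$ for which $m\le N^{a/s}$ is shown to suffice for BCRKN.

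\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Range & Earlier sufficient condition & Exact limit (Theorem \ref{thm:main})\\\hline
$r\le1$, $s>1$ & $a<2r+\beta-1$ \cite{LC20} & $a=2r+\beta-1$\\
$1<r\le\frac32$ & $a=2r-1$ \cite{GSW17,GLZ17} & $a=2r-1+\beta(2-r)$\\
$\frac32<r\le2$ & $a=2$ \cite{GSW17,GLZ17} & $a=r+\frac{1+\beta}2$
\end{tabular}
\end{center}

In the first row we add the endpoint and its necessity. In the other two rows we also gain a power of $N$. For $\beta=1$, Sun and Wu \cite{SW21} obtained $a=2r$ when $r\le\frac12$, which Theorem \ref{thm:main} shows to be sharp. For $\beta=1$ and $\frac12<r\le2$ they obtained $a=\min\{\frac{4r^2+1}{2r+1},2\}$, which is strictly less than the true value $\min\{2r,r+1\}$.

For distributed gradient descent, Lin and Zhou \cite{LZ18} relaxed \eqref{eq:old} for large $r$. The recent work \cite{MMG26}, which also treats robust losses, reaches $a=\min\{2r-1,2\}$ for $1<r\le\frac{5-\beta}2$ and $a=r+\frac{\beta-1}2$ for larger $r$, up to logarithms. By Remark \ref{rem:gd}, our upper bound covers least squares gradient descent with a small constant step size. It allows more machines throughout this range, by a factor $N^{1/s}$ when $r$ is large.

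Necessary conditions on $m$ were found in \cite{SC17,LSC18}, up to logarithmic factors, for RKN with spline and Gaussian kernels. Those results concern particular kernels and designs. Theorem \ref{thm:main} instead describes exactly what follows from \eqref{eq:bounded}--\eqref{eq:capacity}, which is the question in \cite{GSW17,BM16}.

On a single data set, the minimax rate for $r<\frac12$ was stated as an open problem in \cite{GSW17}. It was obtained for $2r+\beta>1$ in \cite{LC20,LRRC20}, and under additional embedding conditions in \cite{FS20,ZLLL23}. Corollary \ref{cor:single} includes the boundary $2r+\beta=1$ and shows that some further condition or modification is needed below it. That least squares can be suboptimal for bounded data was shown, in a parametric setting, in \cite{VZ23}. Truncated and other improper variants of ridge regression are known to avoid this difficulty \cite{JCO19,MVZ23}. Theorem \ref{thm:trunc} is a complement that carries the leverage argument of \cite{FW02,MVZ23} over to BCRKN.

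Several of our tools have precedents. Exchangeability and rank one updates were applied to ridge regression in \cite{Zhang03,SW21,MR22}. Contour integrals of resolvents were used for analytic spectral algorithms in \cite{LGSL24}. For parametric models, the role of the bias of order $1/n$ in averaging is explained in \cite{ZDW13,RN16}, and \cite{ZDW13} corrects it by subsampling. Its matrix form is the inversion bias of \cite{DLDM21}. The half sample jackknife is due to Quenouille \cite{Que49}; see \cite{LS26} for related corrections of sketched ridge regression. What we add are the dimension free expansion in Proposition \ref{prop:mean}, valid down to $n\lambda\asymp1$, the interpolation bound of Lemma \ref{lem:V}, which produces $\gamma$, and the examples that attain it.

We also note the scope of the results. All bounds are in expectation. The lower bounds are worst case statements for a parameter $\lambda$ chosen in advance, and a particular kernel and design may tolerate more machines. Nonanalytic filters such as spectral cut-off are not covered.

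\section{Preliminary lemmas}\label{sec:pre}

We complexify $\HK$ and $L^2_{\rho_\cX}$, keeping the rule $f(x)=\langle f,K_x\rangle_K$. Fix $n\ge1$ and $z\in\CC\setminus\{0\}$, put $t=|z|$, and assume that
\begin{equation}\label{eq:z}
|\tau+z|\ge\tfrac12(\tau+t)\quad\text{for }0\le\tau\le2\kappa^2,\qquad\qquad \delta:=\frac{\kappa^2}{nt}\le\delta_0.
\end{equation}
If $|\arg z|\le\frac{2\pi}3$, the first inequality holds for all $\tau\ge0$, because $|\tau+z|^2\ge\tau^2-\tau t+t^2$. The symbol $\lesssim$ hides a constant that depends only on $\delta_0$.

Write $T=L_K$, and for $k\le n+1$ let $T_k=\frac1n\sum_{i=1}^kK_{x_i}\otimes K_{x_i}$. The weight is $\frac1n$ for every $k$. Define
\[
G=(T+z)^{-1},\quad G_k=(T_k+z)^{-1},\quad Q=(T+t)^{-1},\quad Q_k=(T_k+t)^{-1},
\]
and the pair of mutually dual norms
\[
\|f\|_t^2=\|f\|_\rho^2+t\|f\|_K^2,\qquad \|f\|_*^2=\|Q^{1/2}f\|_K^2=\|Qf\|_\rho^2+t\|Qf\|_K^2 .
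\]
By \eqref{eq:z}, the spectral theorem and $T_k\preceq T_{k+1}$,
\begin{equation}\label{eq:res}
\|Gf\|_t\le2\|f\|_*,\qquad\|(T_k+t)^{1/2}G_kf\|_K\le2\|Q_k^{1/2}f\|_K,\qquad Q_{k+1}\preceq Q_k .
\end{equation}
Since $\kappa^2/t=n\delta$, we also have, for every $x\in\cX$,
\begin{equation}\label{eq:point}
\begin{gathered}
|f(x)|^2\le n\delta\|f\|_t^2,\qquad |(G_kf)(x)|^2\le4n\delta\|Q_k^{1/2}f\|_K^2,\\
\|K_x\|_*^2\le n\delta,\qquad |(G_kK_x)(x)|\le2n\delta .
\end{gathered}
\end{equation}
The operators $Y_i=K_{x_i}\otimes K_{x_i}-T$ have mean zero, and for a fixed $h\in\HK$,
\begin{equation}\label{eq:Y}
\bE\|Y_ih\|_K^2\le\kappa^2\|h\|_\rho^2,\qquad\|Th\|_K^2\le\kappa^2\|h\|_\rho^2 .
\end{equation}
Finally, let $\eta(x,y)$ be any square integrable $\HK$-valued function with $\bE\eta=0$, and put
\[
v^2=\bE\|\eta\|_*^2,\qquad\eta_i=\eta(x_i,y_i),\qquad S_k=\frac1n\sum_{i=1}^k\eta_i .
\]
The lemmas below estimate random resolvents on individual vectors and never in operator norm. This is why no logarithm appears.

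\begin{lemma}\label{lem:form}
For $k\in\{n-1,n\}$ and every fixed $f\in\HK$,
\[
\bE\|Q_k^{1/2}f\|_K^2\lesssim\|f\|_*^2,\qquad \bE\|Q_k^{1/2}S_k\|_K^2\lesssim\frac{v^2}n .
\]
\end{lemma}

\begin{proof}
Take any $a_1,\dots,a_k\in\CC$ and set $f_0=f-\frac1n\sum_ia_iK_{x_i}$. Then $\langle f,h\rangle_K=\frac1n\sum_ia_i\overline{h(x_i)}+\langle f_0,h\rangle_K$ for all $h$. Applying the Cauchy--Schwarz inequality with $h=Q_kf$ gives
\begin{equation}\label{eq:dual}
\|Q_k^{1/2}f\|_K^2\le\frac1n\sum_{i=1}^k|a_i|^2+\frac1t\|f_0\|_K^2 .
\end{equation}
For the first claim choose $a_i=(Qf)(x_i)$. As $f=TQf+tQf$,
\[
f_0=tQf+\frac{n-k}nTQf-\frac1n\sum_{i=1}^kY_iQf .
\]
By \eqref{eq:Y}, the expectation of the right side of \eqref{eq:dual} is at most
\[
\|Qf\|_\rho^2+3t\|Qf\|_K^2+6\delta\|Qf\|_\rho^2\le(3+6\delta)\|f\|_*^2 .
\]

For the second claim use \eqref{eq:dual} with $f=S_k$ and $a_i=\frac1n\sum_{j\le k,\,j\ne i}(Q\eta_j)(x_i)$. Conditioning on $x_i$ shows that $\bE|a_i|^2\le v^2/n$. Now
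\[
f_0=tQS_k+\frac{n-k+1}nTQS_k-U,\qquad U=\frac1{n^2}\sum_{i,j\le k,\ i\ne j}Y_iQ\eta_j .
\]
The term $Y_iQ\eta_j$ integrates to zero in the $i$th observation alone, and also in the $j$th alone. Two such terms are therefore uncorrelated unless they involve the same unordered pair of indices. With \eqref{eq:Y} this gives $\bE\|U\|_K^2\le2\kappa^2v^2/n^2$. Since $\bE\|S_k\|_*^2\le v^2/n$, we obtain $t^{-1}\bE\|f_0\|_K^2\le3(1+4\delta+2\delta)v^2/n$.
\end{proof}

\begin{lemma}\label{lem:var}
For $k\in\{n-1,n\}$ we have $\bE\|G_kS_k\|_t^2\lesssim v^2/n$.
\end{lemma}

\begin{proof}
Let $h=G_kS_k$. The bound for $t\,\bE\|h\|_K^2$ follows from \eqref{eq:res} and Lemma \ref{lem:form}. It remains to bound $\bE\|h\|_\rho^2=\bE|h(x_{k+1})|^2$. Let $h_+=G_{k+1}S_{k+1}$. The equation $(T_{k+1}+z)h_+=S_{k+1}$ can be rewritten as
\[
h=h_++\frac1nG_k\big(h_+(x_{k+1})K_{x_{k+1}}-\eta_{k+1}\big).
\]
We evaluate at $x_{k+1}$ and use \eqref{eq:point}:
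\[
|h(x_{k+1})|^2\le2(1+2\delta)^2|h_+(x_{k+1})|^2+\frac{8\delta}n\|Q_k^{1/2}\eta_{k+1}\|_K^2 .
\]
As $\eta_{k+1}$ is independent of $Q_k$, Lemma \ref{lem:form} gives $\bE\|Q_k^{1/2}\eta_{k+1}\|_K^2\lesssim v^2$. The function $h_+$ is symmetric in the $k+1$ observations. Hence, by \eqref{eq:res} and Lemma \ref{lem:form},
\begin{align*}
\bE|h_+(x_{k+1})|^2&=\frac n{k+1}\bE\|T_{k+1}^{1/2}h_+\|_K^2\le4\,\bE\|Q_{k+1}^{1/2}S_{k+1}\|_K^2\\
&\le8\,\bE\|Q_k^{1/2}S_k\|_K^2+\frac8{n^2}\bE\|Q_k^{1/2}\eta_{k+1}\|_K^2\lesssim\frac{v^2}n .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:diff}
For every fixed $f\in\HK$,
\[
\bE\|(G_{n-1}-G)f\|_t^2\lesssim\delta\|f\|_*^2,\qquad\bE\|G_{n-1}f\|_t^2\lesssim\|f\|_*^2 .
\]
The same bounds hold for the adjoints $G_{n-1}^*$ and $G^*$.
\end{lemma}

\begin{proof}
We have $(G_{n-1}-G)f=G_{n-1}(T-T_{n-1})Gf=G_{n-1}S_{n-1}+G_{n-1}h$, where $S_{n-1}$ is formed from $\eta_i=-Y_iGf$ and $h=\frac1nTGf$. For this choice of $\eta$,
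\[
v^2\le\bE\big[\|K_x\|_*^2\,|(Gf)(x)|^2\big]\le4n\delta\|f\|_*^2,
\]
so Lemma \ref{lem:var} handles the first term. For the second, \eqref{eq:z} gives $\|h\|_*\le\frac{2\kappa^2}{n(\kappa^2+t)}\|f\|_*$. By \eqref{eq:res} and Lemma \ref{lem:form},
\[
\bE\|G_{n-1}h\|_t^2\le(\kappa^2+t)\,\bE\|G_{n-1}h\|_K^2\lesssim\frac{\kappa^2+t}t\|h\|_*^2\le4\delta\|f\|_*^2 .
\]
This proves the first bound, and the second follows by \eqref{eq:res}. Taking adjoints replaces $z$ by $\bar z$, which also satisfies \eqref{eq:z}.
\end{proof}

We can now compute the mean of $G_nS_n$ to leading order.

\begin{proposition}\label{prop:mean}
Let $\xi(x,y)=(G\eta(x,y))(x)$ and $b=-\bE[\xi(x,y)\,GK_x]$. Then
\[
\big\|\bE[G_nS_n]\big\|_t^2\lesssim\frac{\delta v^2}n,\qquad\Big\|\bE[G_nS_n]-\frac bn\Big\|_t^2\lesssim\frac{\delta^2v^2}n .
\]
\end{proposition}

\begin{proof}
Put $\xi_n=\xi(x_n,y_n)$ and $\hat\xi=(G_n\eta_n)(x_n)$. Since $T_n-T_{n-1}=\frac1nK_{x_n}\otimes K_{x_n}$,
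\begin{equation}\label{eq:rankone}
G_n\eta_n=G_{n-1}\eta_n-\frac{\hat\xi}nG_{n-1}K_{x_n}.
\end{equation}
By symmetry $\bE[G_nS_n]=\bE[G_n\eta_n]$, and by independence $\bE[G_{n-1}\eta_n]=0$. Therefore
\begin{equation}\label{eq:expand}
n\bE[G_nS_n]-b=-\bE\big[(\hat\xi-\xi_n)G_{n-1}K_{x_n}\big]-\bE\big[\xi_n(G_{n-1}-G)K_{x_n}\big].
\end{equation}
From \eqref{eq:res}, \eqref{eq:point} and Lemma \ref{lem:form},
\[
\bE|\xi_n|^2\le4n\delta v^2,\qquad\bE|\hat\xi|^2\le4n\delta\,\bE\|Q_{n-1}^{1/2}\eta_n\|_K^2\lesssim n\delta v^2 .
\]
Next evaluate \eqref{eq:rankone} at $x_n$. Using \eqref{eq:point}, and Lemma \ref{lem:diff} conditionally on $(x_n,y_n)$, we get
\[
\bE|\hat\xi-\xi_n|^2\le2n\delta\,\bE\|(G_{n-1}-G)\eta_n\|_t^2+8\delta^2\,\bE|\hat\xi|^2\lesssim n\delta^2v^2 .
\]

Now fix $f$ with $\|f\|_*\le1$. For an operator $A$ independent of $x_n$ we have $\bE|\langle AK_{x_n},f\rangle_K|^2=\bE\|A^*f\|_\rho^2$. By \eqref{eq:res} and Lemma \ref{lem:diff}, this quantity is $\lesssim1$ for $A=G$ and $A=G_{n-1}$, and it is $\lesssim\delta$ for $A=G_{n-1}-G$. Pair $b$ and \eqref{eq:expand} with $f$, apply the Cauchy--Schwarz inequality, and take the supremum over $f$. The result is
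\[
\|b\|_t\lesssim\sqrt{n\delta}\,v,\qquad\|n\bE[G_nS_n]-b\|_t\lesssim\sqrt n\,\delta v,
\]
and both claims follow.
\end{proof}

\section{Error analysis of BCRKN on a single data set}\label{sec:single}

For $z$ as in \eqref{eq:z}, define RKN with parameter $z$, its population version and the approximation error by
\[
f_{D,z}=G_n\,\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad f_z=GLf^*,\qquad\psi_z=f^*-f_z=z(L+z)^{-1}f^* .
\]
The bias of $f_{D,z}$ is governed by
\[
V(z)=\bE\big[|\psi_z(x)|^2\,\|K_x\|_*^2\big].
\]
The weight $\|K_x\|_*^2$ is at most $\kappa^2/t$ and has mean $\cN(t)$. The next lemma interpolates between these two facts.

\begin{lemma}\label{lem:V}
Under \eqref{eq:source} and \eqref{eq:capacity}, $V(z)\le C\,t^{2r+1-2\gamma}$.
\end{lemma}

\begin{proof}
If $r\le1$, then $\|\psi_z\|_\rho\le2Rt^r$, and so $V(z)\le4\kappa^2R^2t^{2r-1}$.

Let $1<r\le\frac32$. Then $\psi_z=zGT^{r-1/2}h$ with $\|h\|_K\le R$. Moreover $V(z)=\langle W\psi_z,\psi_z\rangle_K$ for the positive operator $W=\bE[\|K_x\|_*^2\,K_x\otimes K_x]$, which satisfies
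\[
W\preceq\frac{\kappa^2}tT,\qquad\|W\|\le\kappa^2\cN(t).
\]
Put $p=3-2r\in[0,1)$. By the L\"owner--Heinz inequality, $0\preceq A\preceq B$ implies $A^p\preceq B^p$. Thus
\[
W\preceq\|W\|^{1-p}W^p\preceq\kappa^2\cN(t)^{2r-2}\,t^{2r-3}\,T^{3-2r}.
\]
Since $\|T^{3/2-r}\psi_z\|_K=t\|TGh\|_K\le2Rt$, we conclude that
\[
V(z)\le4\kappa^2R^2\,t^{2r-1}\cN(t)^{2r-2}\le C\,t^{2r-1-2\beta(r-1)}=C\,t^{2r+1-2\gamma}.
\]

If $r>\frac32$, then \eqref{eq:source} also holds with exponent $\frac32$ and constant $\kappa^{2r-3}R$. The previous case gives $V(z)\le Ct^{2-\beta}$, and $2-\beta=2r+1-2\gamma$.
\end{proof}

Observe that $\bE[\psi_z(x)K_x]=Lf^*-Tf_z=zf_z$. Let $b(z)$ be the vector $b$ of Proposition \ref{prop:mean} for the centered function
\begin{equation}\label{eq:eta}
\eta=\psi_z(x)K_x-zf_z .
\end{equation}
It does not depend on $n$.

\begin{proposition}\label{prop:rkn}
Under \eqref{eq:bounded} and \eqref{eq:z},
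\begin{gather*}
\bE\|f_{D,z}-f_z\|_t^2\lesssim\frac{M^2\cN(t)+V(z)}n,\\
\|\bE f_{D,z}-f_z\|_t^2\lesssim\frac{\delta V(z)}n,\qquad\Big\|\bE f_{D,z}-f_z-\frac{b(z)}n\Big\|_t^2\lesssim\frac{\delta^2V(z)}n .
\end{gather*}
\end{proposition}

\begin{proof}
We have
\[
f_{D,z}-f_z=G_n\Big(\frac1n\sum_{i=1}^n(y_i-f_z(x_i))K_{x_i}-zf_z\Big)=G_nS_n+G_nS_n',
\]
where $S_n$ is formed from \eqref{eq:eta} and $S_n'$ from $\eta'=(y-f^*(x))K_x$. Here $\bE\|\eta\|_*^2\le V(z)$ and $\bE\|\eta'\|_*^2\le M^2\cN(t)$. Conditioning on the inputs shows that $\bE[G_nS_n']=0$. Now apply Lemma \ref{lem:var} and Proposition \ref{prop:mean}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:single}]
Put $f_\lambda^g=\lambda^{-1}g(T/\lambda)Lf^*$. By \eqref{eq:filter},
\[
f^g_{D,\lambda}=\int f_{D,\lambda\zeta}\,d\mu(\zeta),\qquad f^g_\lambda=\int f_{\lambda\zeta}\,d\mu(\zeta).
\]
Set also $b^g_\lambda=\int b(\lambda\zeta)\,d\mu(\zeta)$. Every $z=\lambda\zeta$ with $\zeta\in\Sigma$ satisfies \eqref{eq:z} with $\delta_0=2\kappa^2/c_0$, and $\|\cdot\|_\lambda^2\le2\|\cdot\|_{|z|}^2$. We insert Lemma \ref{lem:V} into Proposition \ref{prop:rkn} and integrate by Minkowski's inequality. All real powers of $|\zeta|$ are $|\mu|$-integrable, so
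\begin{align}
\bE\|f^g_{D,\lambda}-f^g_\lambda\|_\lambda^2&\le C\,\frac{\lambda^{-\beta}+\lambda^{2r+1-2\gamma}}n,\label{eq:g1}\\
\|\bE f^g_{D,\lambda}-f^g_\lambda\|_\lambda^2&\le C\,\frac{\lambda^{2r-2\gamma}}{n^2},\label{eq:g2}\\
\Big\|\bE f^g_{D,\lambda}-f^g_\lambda-\frac{b^g_\lambda}n\Big\|_\lambda^2&\le C\,\frac{\lambda^{2r-1-2\gamma}}{n^3}.\label{eq:g3}
\end{align}
If $r\le1$, then $\lambda^{2r+1-2\gamma}/n\le\lambda^{2r}/c_0$. If $r>1$, then $2r+1-2\gamma\ge1$, so $\lambda^{2r+1-2\gamma}\le\lambda^{-\beta}$. In both cases \eqref{eq:g1} is at most $C(\lambda^{2r}+\lambda^{-\beta}/n)$.

Finally, $f^*-f^g_\lambda=\omega(L/\lambda)L^ru^*$, so the qualification gives $\|f^*-f^g_\lambda\|_\rho\le C\lambda^r$. When $r\ge\frac12$ it also gives $\|f^*-f^g_\lambda\|_K\le C\lambda^{r-1/2}$. As $\|\cdot\|_\lambda^2=\|\cdot\|_\rho^2+\lambda\|\cdot\|_K^2$, the theorem follows from \eqref{eq:g1} and \eqref{eq:g2}.
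\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:single} (i)]
If $s\ge1$ and $\lambda=n^{-1/s}$, then $n\lambda\ge1$ and \eqref{eq:mse} applies.
\end{proof}

\begin{remark}\label{rem:gd}
Theorem \ref{thm:single}, and with it Theorems \ref{thm:upper} and \ref{thm:jack}, also holds for $J\ge2$ steps of gradient descent started at zero, with step size $\alpha\le1/(12\kappa^2)$ and $\lambda=1/(\alpha J)$. Let $\Gamma$ be the boundary of
\[
\{|z|<\lambda/2\}\cup\{|z|<1/(2\alpha),\ |\arg z|>2\pi/3\}.
\]
It encloses $[-2\kappa^2,0]$. By Cauchy's formula the estimator, whose residual is $(1-\alpha\tau)^J$, equals $\oint_\Gamma f_{D,z}\,d\nu(z)$ with $d\nu=(1+\alpha z)^J\frac{dz}{2\pi iz}$. The first condition in \eqref{eq:z} holds on all of $\Gamma$, because $|z|\ge6\kappa^2$ on the outer arc. On the inner arc $|1+\alpha z|^J\le e^{1/2}$. Elsewhere on $\Gamma$ we have $|1+\alpha z|^2\le1-\alpha|z|/2$, so $|1+\alpha z|^J\le e^{-|z|/(4\lambda)}$. Hence every moment of $|z|/\lambda$ under $|\nu|$ is bounded uniformly in $J$. Also $\tau^r(1-\alpha\tau)^J\le r^r\lambda^r$ on $[0,\kappa^2]$. The proof above used nothing else about the filter.
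\end{remark}

\section{Improving the error analysis by truncation}\label{sec:trunc}

When $n\lambda$ is small, the estimator can be very inaccurate at points of high leverage. Such points are few, and truncation limits their cost.

\begin{proof}[\bf Proof of Theorem \ref{thm:trunc}]
Draw $n+1$ observations, and let $D^{(i)}$ be the data set without the $i$th one. Let $\bK$ be the kernel matrix of all $n+1$ inputs, and put
\[
H(z)=\bK(\bK+nz)^{-1},\qquad\ell_i=H_{ii}(\lambda),\qquad\mathbf f=(f^*(x_i))_i,\qquad\epsilon_i=y_i-f^*(x_i).
\]
Let $z\in\lambda\Sigma$ and $t=|z|$. For $\tau\ge0$ we have $|\tau/(\tau+z)|\le4\tau/(\tau+\lambda)$. Diagonalizing $\bK$ gives
\begin{equation}\label{eq:H}
|H_{ii}(z)|\le4\ell_i,\qquad\sum_{i,j}|H_{ij}(z)|^2\le16\sum_i\ell_i .
\end{equation}
The map $A\mapsto A(A+\lambda)^{-1}$ is operator concave, and $\bE T_{n+1}=(1+\frac1n)T$. Therefore
\begin{equation}\label{eq:lev}
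\bE\sum_i\ell_i=\bE\,{\rm Tr}\big(T_{n+1}(T_{n+1}+\lambda)^{-1}\big)\le2\cN(\lambda).
\end{equation}

The function $f=f_{D^{(i)},z}$ also solves the normal equation on all $n+1$ points, with weight $\frac1n$, once $y_i$ is replaced by $f(x_i)$. Thus $f(x_i)=H_{ii}(z)f(x_i)+\sum_{j\ne i}H_{ij}(z)y_j$, which means that
\begin{equation}\label{eq:loo}
(1-H_{ii}(z))\big(f_{D^{(i)},z}(x_i)-f^*(x_i)\big)=\big((H(z)-I)\mathbf f\big)_i+\sum_{j\ne i}H_{ij}(z)\epsilon_j=:\Delta_i(z).
\end{equation}
To estimate the first part of $\Delta_i$, write $f^*=(f^*-f_t)+f_t$ with $f_t=(T+t)^{-1}Lf^*$. We have $\|I-H(z)\|\le2$. The image of $(f_t(x_i))_i$ under $I-H(z)$ has squared Euclidean norm $n\|zT_{n+1}^{1/2}(T_{n+1}+z)^{-1}f_t\|_K^2\le nt\|f_t\|_K^2$. Since $r\le\frac12$,
\[
\|f^*-f_t\|_\rho^2+t\|f_t\|_K^2=t\langle(L+t)^{-1}f^*,f^*\rangle_\rho\le R^2t^{2r}.
\]
Together with \eqref{eq:H} and \eqref{eq:lev}, this yields
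\begin{equation}\label{eq:Delta}
\bE\sum_i|\Delta_i(z)|^2\le8(n+1)R^2|z|^{2r}+32M^2\cN(\lambda).
\end{equation}

If $\ell_i\le\frac18$, then $|1-H_{ii}(z)|\ge\frac12$ for all $z\in\lambda\Sigma$, and we can divide in \eqref{eq:loo} and integrate against $\mu$. Truncation does not increase the error, because $|f^*|\le M$. If $\ell_i>\frac18$, the squared error after truncation is at most $4M^2\le32M^2\ell_i$. In either case
\[
\big|\pi_M(f^g_{D^{(i)},\lambda})(x_i)-f^*(x_i)\big|^2\le32M^2\ell_i+4|\mu|(\Sigma)\int|\Delta_i(\lambda\zeta)|^2\,d|\mu|(\zeta).
\]
For each $i$, the left side has expectation $\bE\|\pi_M(f^g_{D,\lambda})-f^*\|_\rho^2$. We average over $i$ and apply \eqref{eq:lev} and \eqref{eq:Delta}.
\end{proof}

\section{Error analysis for distributed BCRKN}\label{sec:dist}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
The local estimators are independent, so
\[
\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_\rho^2\le\sum_{j=1}^m\frac{|D_j|^2}{N^2}\bE\|f^g_{D_j,\lambda}-f^*\|_\rho^2+\Big(\sum_{j=1}^m\frac{|D_j|}N\|\bE f^g_{D_j,\lambda}-f^*\|_\rho\Big)^2 .
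\]
By \eqref{eq:mse}, the first sum is at most $C(\lambda^{2r}+\lambda^{-\beta}/N)$. By \eqref{eq:bias}, the sum in parentheses is at most $C(\lambda^r+m\lambda^{r-\gamma}/N)$. The argument for the norm of $\HK$ is identical.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}: (b) implies (a)]
By (b), there is $c_0>0$ such that $n\lambda^\gamma\ge c_0$ along the sequence. As $\gamma\ge1$, also $n\lambda\ge c_0$. Each term in Theorem \ref{thm:upper} is then $\cO(N^{-2r/s})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:jack}]
The assumption on $m$ says that $n\lambda^{(2\gamma+1)/3}$ is bounded below, and hence so is $n\lambda$. By \eqref{eq:mse} with sample sizes $n$ and $n/2$, the variance of $\widetilde f^{\,g}_{D,\lambda}$ is $\cO(\lambda^{2r}+\lambda^{-\beta}/N)$. For the bias, apply \eqref{eq:g3} with the same two sample sizes. The terms containing $b^g_\lambda$ cancel, because $\frac2n-\frac1{n/2}=0$. Thus
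\[
\|\bE\widetilde f^{\,g}_{D,\lambda}-f^*\|_\rho^2=\cO\big(\lambda^{2r}+\lambda^{2r-1-2\gamma}n^{-3}\big)=\cO(\lambda^{2r}).\qedhere
\]
\end{proof}

\section{Lower bounds for distributed BCRKN}\label{sec:lower}

We prove the lower bounds with problems that can afterwards be placed side by side. For $0<w\le1$, call a problem \emph{$w$-small} if
\begin{itemize}
\item $\cX$ is finite and contains a point $o$ such that $K_o=0$, $y=0$ when $x=o$, and $\rho_\cX(\cX\setminus\{o\})\le w$;
\item it satisfies \eqref{eq:bounded}--\eqref{eq:capacity} with $\kappa^2=M=R=C_0=w$.
\end{itemize}
Let $\cE_w$ be the supremum of $\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_\rho^2$ over the $w$-small problems. In the two propositions below, $c$ depends only on $g,r,\beta,c_0$ and $w$.

Every example has a kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where the features $\phi(x)$ span a Euclidean space with standard basis $(e_j)$. We identify $\HK$ with this space and $K_x$ with $\phi(x)$. All unassigned mass is put at $o$, and $\phi(o)=0$.

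Two observations simplify the verification. First, $\tau/(\tau+t)\le(\tau/t)^\beta$, so the capacity condition holds if the eigenvalues of $T$ satisfy $\sum_j\tau_j^\beta\le w$. Second, the estimator is linear in the outputs. It is therefore enough to bound $|y|$ and $\|u^*\|_\rho$ independently of $m,n,\lambda$ and then rescale $y$.

Since $\omega(0)=1$ and $\omega'(0)=-g(0)\ne0$, we can fix $t_0>0$ such that
\[
\omega\ge\tfrac12,\qquad|g|\ge\tfrac12|g(0)|,\qquad\omega'\ne0\qquad\text{on }[0,t_0].
\]

\begin{proposition}\label{prop:easy}
The following bounds hold.
\begin{enumerate}
\item[(i)] $\cE_w\ge c\lambda^{2r}$.
\item[(ii)] $\cE_w\ge c\lambda^{-\beta}/N$ if $n\lambda\ge c_0$.
\item[(iii)] $\cE_w\ge c\,n^{\beta-1}/(N\lambda)$ if $n\lambda\le1$.
\item[(iv)] $\cE_w\ge c\,n^{-2r}$ if $s\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a\le\min\{t_0,\frac14\}$ be a sufficiently small positive constant. In all four examples $K(x,x)\le a$, the mass outside $o$ is at most $2a$, and $\sum_j\tau_j^\beta\le4a^{2\beta}$. So they are $w$-small after $y$ is rescaled. Both $T$ and $T_n$ are diagonal.

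(i) Take one point with mass $a$, feature $\sqrt{a\lambda}\,e_1$ and output $\lambda^r$. The eigenvalue is $a^2\lambda$, so $\|u^*\|_\rho=a^{1/2-2r}$. If the point has relative frequency $\hat p$ in a block, then $f^*$ minus the local estimator equals $\omega(a\hat p)f^*$, and $\omega(a\hat p)\ge\frac12$. The squared error of the average is therefore at least $a\lambda^{2r}/4$.

(ii) Take $d=\lceil\lambda^{-\beta}\rceil$ points with masses $a\lambda$ and features $\sqrt a\,e_j$. On them let $y=\pm1$ with equal probabilities. Then $f^*=0$ and the local estimators are centered, so the expected squared error is $\frac1m\bE\|f^g_{D_1,\lambda}\|_\rho^2$. Let $B$ count the occurrences of the $j$th point in $D_1$. The value of $f^g_{D_1,\lambda}$ at that point has second moment
\[
\Big(\frac a{n\lambda}\Big)^2\bE\Big[B\,g\Big(\frac{aB}{n\lambda}\Big)^2\Big]=\frac{a^3}{n\lambda}\,\bE\Big[g\Big(\frac{a(1+B')}{n\lambda}\Big)^2\Big],\qquad B'\sim{\rm Bin}(n-1,a\lambda).
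\]
The last argument of $g$ has mean at most $a/c_0+a^2\le t_0/2$, so it lies in $[0,t_0]$ with probability at least $\frac12$. Hence $\bE\|f^g_{D_1,\lambda}\|_\rho^2\ge a^4g(0)^2d/(8n)$.

(iii) Let $d=\lceil n^\beta\rceil\le\min\{n,2n^\beta\}$. For each $j\le d$ take two points of mass $a/n$, with features $\sqrt a\,e_j$ and $\sqrt{an\lambda}\,e_j$. Let $y=\pm1$ as in (ii). The eigenvalues lie in $[a^2/n,2a^2/n]$. With probability $a(1-2a/n)^{n-1}\ge a/2$, the block $D_1$ contains the second point exactly once and misses the first. The $j$th coordinate of $f^g_{D_1,\lambda}$ then has square $a\,g(a)^2/(n\lambda)$. Hence
\[
\frac1m\bE\|f^g_{D_1,\lambda}\|_\rho^2\ge\frac dm\cdot\frac{a^2}n\cdot\frac a2\cdot\frac{a\,g(a)^2}{n\lambda}\ge\frac{c\,n^{\beta-1}}{N\lambda}.
\]

(iv) Take $d=\lceil n^\beta\rceil$ points with masses $a/n$, features $\sqrt a\,e_j$ and output $n^{(1-s)/2}\le1$. Then $an^{-2r}\le\|f^*\|_\rho^2\le2an^{-2r}$. All eigenvalues equal $a^2/n$, so $\|u^*\|_\rho^2\le2a^{1-4r}$. The count $B$ of any one of these points in $D_1$ is zero with probability at least $1-a$. Thus $\bE\,\omega(aB/(n\lambda))\ge1-a(1+\|\omega\|_\infty)\ge\frac12$, and the squared bias is at least $\frac14\|f^*\|_\rho^2$.
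\end{proof}

The next example explains the limit for $r>1$. The target is an eigenfunction whose eigenvalue is much larger than $\lambda$. It is uncorrelated with many directions whose eigenvalue is of order $\lambda$, but it is coupled to them through higher moments. Each local estimator then has a bias in all of those directions.

\begin{proposition}\label{prop:hard}
If $n\lambda\ge c_0$, then $\cE_w\ge c\,\lambda^{2r-2\gamma}/n^2$.
\end{proposition}

\begin{proof}
If $r\le1$, or if $\lambda$ exceeds a fixed positive constant, the claim follows from Proposition \ref{prop:easy} (i). So let $r>1$ and $\lambda\le\lambda_0$. We shall choose small constants $a$, $\varepsilon$ and $\lambda_0$, in this order.

\emph{The problem.} Put
\[
d=\lfloor\varepsilon\lambda^{-\beta}\rfloor,\qquad p=\frac{t_0\lambda}{6a},\qquad
q=\begin{cases}3dp,&1<r\le\frac32,\\ \varepsilon t_0/(2a),&r>\frac32.\end{cases}
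\]
Then $3dp\le q\le\varepsilon t_0/(2a)$, and $d\ge\frac12\varepsilon\lambda^{-\beta}\ge1$ if $\lambda_0$ is small. In $\RR^{d+1}$ take the features
\[
\sqrt a\,(e_0+2e_j)\ \text{ with mass }p,\qquad\sqrt a\,(e_0-e_j)\ \text{ with mass }2p\qquad(1\le j\le d),
\]
and $\sqrt a\,e_0$ with mass $q-3dp$. For $j\ge1$ the coordinates of $\phi$ satisfy
\begin{equation}\label{eq:moments}
\bE\phi_j=0,\qquad\bE\phi_j^2=t_0\lambda,\qquad\bE\phi_j^3=\sqrt a\,t_0\lambda,\qquad\phi_j\phi_l=0\quad(l\ge1,\ l\ne j).
\end{equation}
Also $\phi_0=\sqrt a$ outside $o$. Hence $T={\rm diag}(\tau_0,t_0\lambda,\dots,t_0\lambda)$, where $\tau_0=aq\ge dt_0\lambda/2$.

Let $f^*=\tau_0^{r-1/2}e_0$ and $y=f^*(x)$. Then $\|u^*\|_\rho=1$ and $|y|\le1$. We have $K(x,x)\le5a$, the mass outside $o$ is $q$, and $\sum_j\tau_j^\beta\le(\varepsilon t_0/2)^\beta+\varepsilon t_0^\beta$. So if $a\le w/5$ and $\varepsilon$ is small enough in terms of $a$, the problem is $w$-small after $y$ is rescaled. We show that its bias is at least a constant multiple of
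\[
A=\frac{a\,\tau_0^{r-3/2}\sqrt{d\lambda}}n .
\]

\emph{The leading term.} Let $z=\lambda\zeta$ with $\zeta\in\Sigma$. Outside $o$, the function $\psi_z$ has the constant value $\sqrt a\,\tau_0^{r-1/2}z/(\tau_0+z)$. The function $Gf_z$ is a multiple of $e_0$, so it is constant there too. For $\eta$ as in \eqref{eq:eta} and $x\ne o$, it follows that
\[
\xi=(G\eta)(x)=\text{constant}+\frac{\sqrt a\,\tau_0^{r-1/2}z}{(\tau_0+z)(t_0\lambda+z)}\sum_{l=1}^d\phi_l(x)^2 .
\]
By \eqref{eq:moments}, for $1\le j\le d$ the $j$th coordinate of $b(z)$ is
\[
-\frac{\bE[\xi\phi_j]}{t_0\lambda+z}=-\frac{a\,t_0\,\tau_0^{r-3/2}\,\zeta}{(1+\zeta\lambda/\tau_0)(t_0+\zeta)^2}.
\]
On $\Sigma$ we have $|1+\zeta\lambda/\tau_0|\ge\frac12$, and $\lambda/\tau_0\le2/(dt_0)\to0$ as $\lambda\to0$. By dominated convergence,
\[
-\int\frac{\zeta\,d\mu(\zeta)}{(1+\zeta\lambda/\tau_0)(t_0+\zeta)^2}\ \longrightarrow\ -\int\frac{\zeta\,d\mu(\zeta)}{(t_0+\zeta)^2}=\omega'(t_0)\ne0 .
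\]
Let $\Pi$ be the projection onto the span of $e_1,\dots,e_d$. It is orthogonal for $\|\cdot\|_\rho$ because $T$ is diagonal. Since $\|e_j\|_\rho^2=t_0\lambda$, for small $\lambda_0$ we obtain
\begin{equation}\label{eq:lead}
\frac1n\|\Pi b^g_\lambda\|_\rho\ge c_1A,\qquad c_1=\tfrac12t_0^{3/2}|\omega'(t_0)|.
\end{equation}

\emph{The remainder.} Apply Proposition \ref{prop:rkn} with $\kappa^2=5a$. If $a\le c_0/10$, then $\delta=5a/(n|z|)\le1$, so the implied constant is absolute. Since $\cN(t)\le d+1\le2d$ and $|\tau_0+z|\ge\tau_0/2$,
\[
V(z)\le8ad\,|z|^2\tau_0^{2r-3},\qquad\frac{\delta^2V(z)}n\le\frac{200\,a}{n\lambda}A^2\le\frac{200\,a}{c_0}A^2 .
\]
Integration against $|\mu|$ gives, with an absolute constant $C_1$,
\begin{equation}\label{eq:rem}
\Big\|\bE f^g_{D_1,\lambda}-f^g_\lambda-\frac{b^g_\lambda}n\Big\|_\rho\le C_1|\mu|(\Sigma)\sqrt{a/c_0}\;A .
\end{equation}
We choose $a$ so that the right side is at most $c_1A/2$. This choice does not involve $\varepsilon$ or $\lambda_0$.

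\emph{Conclusion.} Both $f^*$ and $f^g_\lambda$ are multiples of $e_0$, so $\Pi$ annihilates them. By \eqref{eq:lead} and \eqref{eq:rem},
\[
\bE\|\overline f{}^{\,g}_{D,\lambda}-f^*\|_\rho^2\ge\|\Pi\,\bE f^g_{D_1,\lambda}\|_\rho^2\ge\frac{c_1^2A^2}4\ge c\,\frac{\tau_0^{2r-3}\lambda^{1-\beta}}{n^2}.
\]
If $r\le\frac32$, then $\tau_0\asymp\lambda^{1-\beta}$ and $(1-\beta)(2r-2)=2r-2\gamma$. If $r>\frac32$, then $\tau_0$ is a constant and $1-\beta=2r-2\gamma$. This proves the claim in both cases.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Propositions \ref{prop:easy} and \ref{prop:hard} show that \eqref{eq:low1} and \eqref{eq:low2} hold for $\cE_w$, for every $w$. If $w\le\min\{1,\kappa^2,M,R,C_0\}$, then $\cE\ge\cE_w$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}: (a) implies (b)]
We first show that (b) holds if $\cE_w=\cO(N^{-2r/s})$ along the sequence for some $w$. Parts (i)--(iii) of Proposition \ref{prop:easy}, with $c_0=1$, give $\cE_w\ge c(\lambda^{2r}+\lambda^{-\beta}/N)$ for all values of $n\lambda$. This forces $\lambda\asymp N^{-1/s}$. Next, $n\lambda$ is bounded below by some $c_0>0$. This follows from part (iii) if $\beta<1$, and from part (iv) if $\beta=1$. Proposition \ref{prop:hard} now gives $\lambda^{2r-2\gamma}/n^2=\cO(\lambda^{2r})$. Hence $m=N/n=\cO(N\lambda^\gamma)=\cO(N^\theta)$.

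Suppose then that (b) fails, so that $N^{2r/s}\cE_w$ is unbounded for every $w$. We can choose a subsequence $(m_k,n_k,\lambda_k)$ and $2^{-k}$-small problems $(\cX_k,K_k,\rho_k)$, $k\ge1$, such that the expected squared error on the $k$th problem with the $k$th triple is at least $kN_k^{-2r/s}$.

We combine these problems into one. Place the finite set $\cX_k'=\cX_k\setminus\{o\}$ in the interval $(2^{-k-1},2^{-k})$. Then $\cX=\{0\}\cup\bigcup_k\cX_k'$ is a compact subset of $\RR$. Let $K=K_k$ on $\cX_k'\times\cX_k'$ and $K=0$ elsewhere. This kernel is positive semidefinite, and it is continuous because $|K_k|\le2^{-k}$. Let $\rho$ agree with $\rho_k$ on each $\cX_k'\times\RR$, and put the remaining mass at $(0,0)$. The integral operator is the direct sum of those of the pieces. Therefore \eqref{eq:bounded}--\eqref{eq:capacity} hold with $M=R=C_0=1$.

The empirical operators are direct sums as well. For the restriction of the estimator to $\cX_k'$, an observation outside $\cX_k'$ has the same effect as an observation at $o$ in the $k$th problem. So this restriction has the same distribution as in the $k$th problem. Consequently, the expected squared error on $(\cX,K,\rho)$ with the $k$th triple is at least $kN_k^{-2r/s}$ for every $k$, and (a) fails.
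\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:single} (ii)]
If $s<1$, then $\theta<0$. Condition (b) of Theorem \ref{thm:main} therefore fails for $m=1$, whatever the sequence $\lambda_n$.
\end{proof}

\end{document}
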